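# Average Regression Surface for Integrated Data: Estimation without Additivity and the Limits of the Oracle Property

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A response is an unknown function of any fixed number of integrated regressors and of stationary, possibly endogenous, disturbances. With three or more regressors the path is transient, and the regression surface cannot be estimated at any point. We show that a weighted sample average of the surface can nevertheless be estimated at the one-regressor rate, by an explicit estimator with a studentized normal limit. This needs no additivity, no separable errors, no external instruments, and no continuity in the variables averaged out. We assume that the increments of the function grow at most linearly and that the regressors are not cointegrated with each other. Their increments and the disturbances must form an invertible linear process with geometrically decaying coefficients and smooth, light-tailed innovations. For additive models with Lipschitz components, we also determine when a smooth univariate component can be estimated, uniformly over the model, with the limit law of the ideal estimator that knows the other components. This is possible for all such processes if and only if each of the other components has at most two arguments.

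**Keywords:** Additive models; Endogeneity; Marginal integration; Nonlinear cointegration; Nonseparable models; Oracle property; Recurrence.

## 1. Introduction

Let $X_t=(U_t,Z_t)$ be an integrated process in $\Re\times\Re^q$, where $d=1+q\ge2$, with $X_0=0$ and stationary increments $v_t=X_t-X_{t-1}$. We observe $(Y_t,X_t)$ for $0\le t\le n$, where

$$Y_t=m(U_t,Z_t,\varepsilon_t).\tag{1.1}$$

The disturbance $\varepsilon_t\in\Re^p$ is stationary and may depend on its own past and on the increments. By the regression surface we mean the structural mean $\bar m(y,z)=E\,m(y,z,\varepsilon_0)$. Fix a probability density $\kappa$ with compact support, and define the average regression surface

$$\theta_n(y)=\frac1N\sum_t\kappa(U_t)\Big\{\bar m(y,Z_t)-\int\bar m(y',Z_t)\kappa(y')\,dy'\Big\},\qquad N=\sum_t\kappa(U_t).\tag{1.2}$$

This is the effect of moving the first regressor from the reference distribution $\kappa$ to $y$, with the others held fixed, averaged over the dates when it was in the reference range. In general it depends on the realized path. If $m=f_1(y)+f_2(z,\varepsilon)$, it is the nonrandom function $f_1-\int f_1\kappa$.

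For stationary data, such averages were studied by Tjøstheim and Auestad (1994), Newey (1994) and Linton and Nielsen (1995). Fan, Härdle and Mammen (1998) showed that, with suitable weights and homoscedastic errors, an additive component is estimated as well as if the others were known. Cai and Fan (1997; henceforth CF) proved this oracle property for $\alpha$-mixing processes. These methods first estimate the full surface, and they require more smoothness as $q$ grows. For integrated regressors with $d\ge3$ the first step is impossible, because each bounded set is visited only finitely often.

Model (1.1) contains the following cases.

a) *Multivariate cointegrating regression,* $Y_t=m(X_t)+\varepsilon_t$. For one regressor, kernel estimation was developed by Karlsen, Myklebust and Tjøstheim (2007). Wang and Phillips (2009) discovered that it remains valid under endogeneity, and Duffy (2015) obtained uniform rates. The work we know of on transient regressors restricts the form of $m$. An example is the additive single-index model of Dong, Gao, Peng and Tu (2023).

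b) *Nonseparable models.* These include binary and censored responses and errors with a bounded volatility function. Stationary covariates can be counted as part of $\varepsilon_t$, and are then averaged out as well. Here $\bar m$ is the average structural function of Blundell and Powell (2003). Kasparis and Phillips (2012) observed that regression on one integrated variable averages over stationary increments.

c) *Additive and partial interaction models,* as in (1.2), (1.6) and (1.8) of CF. Schienle (2011) studied smooth backfitting under Harris recurrence of all pairs of regressors. Dong and Linton (2018) combined one integrated regressor with a stationary regressor and a time trend.

We answer two questions. The first is whether the average can be estimated when the surface cannot. Theorem 1 shows that it can, in every dimension, for any measurable $m$ whose increments grow at most linearly. The regressors and disturbances are generated by a smooth, short-memory, invertible linear process, and the regressors are not mutually cointegrated. If $\bar m$ has a bounded second derivative in $y$, the rate is $n^{-1/5}$, which is optimal even for a single regressor. With independent data and an unknown design, by contrast, adjustment for an arbitrary measurable function of a confounder cannot be uniformly consistent (Robins and Ritov (1997)).

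The second question is when the oracle property survives. For Lipschitz additive models, Theorems 2 and 3 show that it holds throughout this class of processes exactly when every nuisance component has at most two arguments. The boundary is Pólya's boundary between recurrence and transience.

Section 2 constructs the estimator, and Section 3 gives its limit law. Section 4 treats additive models. The assumptions and proofs are in Section 5, and three lemmas are proved in the Appendix.

## 2. Averaging along the Path

Fix a point $x$, a kernel $K$ and a bandwidth $h=n^{-a}$ with $0<a<1/2$. Write $K_h(y)=K(y/h)/h$, and put

$$H=h^{1/2},\qquad L=\lfloor h^{-1/3}\rfloor,\qquad \ell=\lceil(\log n)^2\rceil .$$

Unless otherwise stated, sums over $t$, including those in (1.2), run over $L<t\le n-L$.

Given the remote past, the law of $X_t$ is locally close to Lebesgue measure, which is a product measure. The path therefore does the averaging itself. If $m$ were bounded, we could use $N^{-1}\sum_t\{K_h(U_t-x)-\kappa(U_t)\}Y_t$. In a cointegrating regression, however, $Y_t$ is of order $\sqrt n$. A neighboring response must be subtracted, and this brings back both confounding and endogeneity.

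We treat the fine and coarse parts of the weight separately. Let $J$ be a kernel with vanishing moments of orders $1,\dots,r$, where $r\ge2/a$, and set

$$k_1(y)=(K_h-K_h*J_H)(y-x),\qquad k_2(y)=(K_h*J_H)(y-x)-\kappa(y).\tag{2.1}$$

The fine part $k_1$ nearly annihilates smooth functions, so a first difference is enough:

$$T_1=\sum_tk_1(U_t)(Y_t-Y_{t-1}).\tag{2.2}$$

For the coarse part we subtract $Y_{t+L}$ and cancel its contribution by weighting on the intervening increments. Let $\mathcal P$ be the space of polynomials on $\Re\times\Re^q$ spanned by $1,y,\dots,y^r,z_1,\dots,z_q$. Put

$$S_t^0=X_{t+\ell+\ell^2}-X_{t+\ell},\qquad S_t=X_{t+2\ell+\ell^2}-X_t .$$

Let $\widehat W\in\mathcal P$ solve the $r+d$ linear equations

$$\sum_t\int\{k_2(y)-\kappa(y)\widehat W(S_t^0)\}\,f\big(S_t+(y,0)\big)\,dy=0,\qquad f\in\mathcal P,\tag{2.3}$$

and define

$$T_2=\sum_t\{k_2(U_t)-\kappa(U_t)\widehat W(S_t^0)\}(Y_t-Y_{t+L}).\tag{2.4}$$

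This correction is related to the local projections of Jordà (2005). The estimator and its squared standard error are

$$\widehat\theta(x)=\frac{T_1+T_2}N,\qquad \widehat s^{\,2}=\frac1{N^2}\sum_tk_1^2(U_t)(Y_t-Y_{t-1})^2.\tag{2.5}$$

They are well defined with probability tending to one. No smoothing in $Z$ and no iteration is involved. The tuning constants were chosen to keep the proofs short, and we make no claim about finite-sample performance.

## 3. Main Results

Write $\|K\|^2=\int K^2$. Let $\Lambda$ be the occupation density at zero, up to time one, of the Brownian limit of $U_{\lfloor n\cdot\rfloor}/\sqrt n$. It is positive almost surely, and Lemma 2 shows that $N/\sqrt n$ converges to it in distribution.

Assumptions **(1)**–**(2)** of Section 5 describe the linear process, **(3)** is the growth condition, **(4)** concerns the kernels, and **(5)** excludes a degenerate variance.

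**Theorem 1** Suppose that Assumptions **(1)**–**(4)** hold.

(i) For every $d\ge2$,
$$\widehat\theta(x)-(K_h*\theta_n)(x)=O_p\big((h\sqrt n)^{-1/2}\big).$$

(ii) If Assumption **(5)** also holds, then $\widehat s$ has exact order $(h\sqrt n)^{-1/2}$ in probability, and
$$\frac{\widehat\theta(x)-(K_h*\theta_n)(x)}{\widehat s}\ \xrightarrow{d}\ N(0,1).\tag{3.1}$$

(iii) If $\partial^2\bar m/\partial y^2$ is bounded for $y$ near $x$, uniformly in $z$, then $(K_h*\theta_n)(x)=\theta_n(x)+O(h^2)$. Hence $\widehat\theta(x)-\theta_n(x)=O_p(n^{-1/5})$ when $a=1/10$. When $a>1/10$, part (ii) holds with centering $\theta_n(x)$.

The conclusions also hold along any sequence $m=m_n$ satisfying the assumptions with the same constants.

**Remark 1.** Parts (i) and (ii) require no continuity of $m$. Smoothness is used only in part (iii), and only in the variable of interest. The permissible bandwidths do not depend on $d$.

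**Remark 2.** The weights $\kappa(U_t)$ play the role of the optimal weight (3.6) of CF, which under homoscedasticity averages over the nuisance variables given the regressor of interest. They cannot be replaced by equal weights. To see this, compare $m=\varepsilon$ with $m=\varepsilon+\varphi(y)I(z_1>\sqrt n)$, where $\varphi$ is smooth, is supported in $[x-1,x+1]$, and has $\varphi(x)\ne\int\varphi\kappa$. Consider the event that $Z_{t,1}>\sqrt n$ at half of the dates or more, and that $U_t>x+1$ at all such dates. By the invariance principle its probability stays away from zero. On this event the two models give the same data, but their equally weighted averages differ by an amount bounded away from zero.

## 4. An Application to Additive Models

Consider

$$Y_t=\mu+f_1(U_t)+\sum_{j=2}^{\nu}f_j\big(Z_t^{(j)}\big)+\varepsilon_t,\qquad\int f_1\kappa=0.\tag{4.1}$$

Here $\varepsilon_t$ is scalar with variance $\sigma^2$, and the $Z^{(j)}$ are given subvectors of $Z$ of dimensions $q_j$. The subvectors may overlap. Call a sequence of such models *admissible* if $\|f_1''\|_\infty$ and the Lipschitz constants of all components are bounded uniformly in $n$.

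Since $\theta_n=f_1$, Theorem 1 gives the one-regressor rate whatever the $q_j$. We now ask for the limit law of the ideal estimator

$$f_1^*(x)=\sum_tK_h(U_t-x)\{f_1(U_t)+\varepsilon_t\}\Big/\sum_tK_h(U_t-x).$$

Following the idea of Linton (1997), we replace the differences in (2.2) by residuals from an additive fit. Our fit uses only $M=\lceil\log n\rceil$ consecutive dates.

Label the dates of such a window $1,\dots,M$. For $\delta\in\{1,\frac12,\frac14,\dots\}$, partition each $\Re^{q_j}$ into cubes of side $\delta$. Let $D(\delta)$ be the number of cubes visited by $Z_i^{(j)}-Z_1^{(j)}$, $i\le M$, summed over $j$. Choose the smallest $\delta$ with $D(\delta)\le\delta M$, taking $\delta=1$ if there is none.

Let $\psi$ be the triangular function $(1-|s|)_+$ convolved with a smooth, symmetric, compactly supported density. Then $\sum_l\psi(s-l)=1$ and $\sum_ll\psi(s-l)=s$. For $\mathbf y\in\Re^M$, let $\Pi\mathbf y$ be the vector of fitted values obtained by minimizing

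$$\sum_{i=1}^M\Big\{y_i-\mu_0-\sum_{l\in\mathbb Z}\alpha_l\psi\big(M^{1/3}(U_i-U_1)-l\big)-\sum_j\gamma_{j,i}\Big\}^2+M^{-4}|\alpha|^2+\delta\sum_j\sum_{i=2}^M(\gamma_{j,i}-\gamma_{j,i-1})^2.\tag{4.2}$$

Here $\gamma_{j,i}$ depends on $i$ only through the cube containing $Z_i^{(j)}-Z_1^{(j)}$, and $\gamma_{j,1}=0$.

Apply $I-\Pi$ to the responses in each of the $M$ windows containing $t$, and average the residuals at $t$. The result has the form $R_t=\sum_{|j|<M}c_{t,j}Y_{t+j}$. With $\widehat c$ the sample mean of the $c_{t,0}$, define

$$\widetilde f_1(x)=\frac1N\Big\{\frac1{\widehat c}\sum_tk_1(U_t)R_t+T_2\Big\}.\tag{4.3}$$

**Theorem 2** Suppose that Assumptions **(1)**, **(2)** and **(4)** hold and that $\max_jq_j\le2$. Along every admissible sequence, $\sqrt{Nh}\,\{\widetilde f_1(x)-f_1^*(x)\}\to0$ in probability, and

$$\Big(\sqrt{Nh}\,\{\widetilde f_1(x)-(K_h*f_1)(x)\},\ N/\sqrt n\Big)\ \xrightarrow{d}\ \big(\sigma\|K\|\,\mathcal N,\ \Lambda\big),\tag{4.4}$$

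where $\mathcal N$ is standard normal and independent of $\Lambda$.

**Theorem 3** Let $(v_t,\varepsilon_t)$ be i.i.d. standard normal vectors, and let Assumption **(4)** hold with $a=1/10$.

(i) No estimator of $f_1(x)$ has error $o_p(n^{-1/5})$ along every admissible sequence, even if $f_2,\dots,f_\nu$ are known.

(ii) Suppose that some $q_j\ge3$. If an estimator satisfies (4.4) along every admissible sequence, with a constant $s\ge0$ in place of $\sigma\|K\|$, then
$$s^2\ge\frac{\sigma^2\|K\|^2}{1-c_0},$$
where $c_0\in(0,1)$ is an absolute constant.

**Remark 3.** At the optimal bandwidth, an estimator with the ideal limit (4.4) for all our processes and all admissible sequences therefore exists if and only if $\max_jq_j\le2$. The nuisance part may contain every pairwise interaction at no first-order cost. A single three-way interaction leaves the rate unchanged but destroys the oracle property, already for independent Gaussian random walks with exogenous errors. The functions used to prove this have bounded derivatives of every order, so further smoothness does not help.

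## 5. Conditions and Proofs

**Assumptions:**

**(1)** $\xi_t=(v_t,\varepsilon_t)=\sum_{j\ge0}A_je_{t-j}$, where $A_0=I$, $\|A_j\|\le C\rho^j$ for some $\rho<1$, and $\det\sum_jA_j\zeta^j\ne0$ for $|\zeta|\le1$.

**(2)** The $e_t$ are i.i.d. in $\Re^{d+p}$ with mean zero. Their density $\pi$ has finite Fisher information, and $\pi$ and all its derivatives decrease faster than any power.

**(3)** The function $m$ is Borel, and
$$|m(y,z,\varepsilon)-m(y',z',\varepsilon')|\le C\big(1+|y-y'|+|z-z'|+|\varepsilon|^C+|\varepsilon'|^C\big).$$

**(4)** $K$ is a symmetric, twice continuously differentiable density supported in $[-1,1]$, with $K(0)>0$. The density $\kappa$ and the kernel $J$ are bounded and compactly supported. Also $h=n^{-a}$ with $0<a<1/2$, $\int J=1$, and $\int y^jJ(y)\,dy=0$ for $1\le j\le r$, where $r\ge2/a$ is fixed.

**(5)** $E\{m(y,z,\varepsilon_1)-m((y,z)-v_1,\varepsilon_0)\}^2\ge1/C$ for all $y$ near $x$ and all $z$.

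**Remark 4.** Assumption **(1)** covers causal, invertible vector ARMA processes. It allows feedback in both directions, and it implies that $X_t$ has a nonsingular long-run covariance. The coordinates of $e_t$ may be dependent. Assumption **(5)** is automatic for a scalar additive error, since $(v_1,\varepsilon_1-\varepsilon_0)$ has a joint density.

Below, $\eta>0$ is arbitrary, and $a_n\prec b_n$ means that $a_n=O(n^\eta b_n)$ for every $\eta$. Put $\lambda_n=(\sqrt n/h)^{1/2}$ and $\mathcal F_t=\sigma(e_s:s\le t)$. All bounds depend on $m$ only through the constants in the assumptions. We begin with three preliminaries.

*Reduction to finite memory.* Let $\xi_t^\ell=\sum_{j<\ell}A_je_{t-j}$. The vectors $(\xi_t)_{0\le t\le n}$ and $(\xi_t^\ell)_{0\le t\le n}$ have the forms $\mathbf Ae+b$ and $\mathbf A_\ell e+b_\ell$. Here $b$ and $b_\ell$ are $\mathcal F_{-1}$-measurable, and the matrices are block lower triangular with identity diagonal.

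By **(1)**, the absolute row sums of $\mathbf A^{-1}$ are bounded, and those of $\mathbf A-\mathbf A_\ell$ are $O(\rho^\ell)$. So the absolute row sums of $\mathbf A_\ell^{-1}$ are bounded too. It follows that $\mathbf Ae+b=\mathbf A_\ell(e+e')+b_\ell$, where $e_t'$ is $\mathcal F_{t-1}$-measurable and $E|e_t'|\le C\rho^\ell$. Comparing conditional laws one date at a time, the two samples are within total variation distance $Cn\rho^\ell\|\nabla\pi\|_1$.

This is smaller than any power of $n$. By the Cauchy–Schwarz inequality, so are the resulting changes in $\bar m$, in $\sigma^2$ and in the expectation in **(5)**. We may therefore assume that $\xi_t=\xi_t^\ell$.

*Density bounds.* Let $B$ consist of the first $d$ rows of $\sum_{j<\ell}A_j$. It converges to a matrix of rank $d$. Let $p_j$ be the density of $B(e_1+\dots+e_j)$.

Shifting each $e_i$ by $B^+b/j$, where $B^+$ is the pseudoinverse, shifts the sum by $b$. The score for this shift has variance $O(|b|^2/j)$, so $\|\nabla p_j\|_1\le Cj^{-1/2}$. The same argument applies if $B$ varies with $i$, provided that its $d$th singular value stays away from zero. In particular, the first marginal of $p_j$ is at most $Cj^{-1/2}$. Splitting the sum into groups gives, for $j\ge\max(2,i)$,

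$$\sup_y\int p_j\,dz\le Cj^{-1/2},\qquad\sup_y\int|\nabla p_j|\,dz\le Cj^{-1},\qquad\|\nabla^ip_j\|_1\le C_ij^{-i/2}.\tag{5.1}$$

*Local statistics.* For bounded $g$ on $\Re^q$, let

$$[g]=\sup\Big\{\Big|\int g\varphi\Big|:\ \varphi\text{ a Schwartz function},\ \int|\nabla\varphi|\le1\Big\}.$$

This is the norm for oscillating functions used by Meyer (2001). It is convex, so bounds on it pass through expectations, and

$$[g(\cdot+w)-g]\le|w|\,\|g\|_\infty.\tag{5.2}$$

A *local statistic* of width $\omega\in[\ell,n]$ is a sequence $\Psi_t=\Psi(U_t,Z_t,\Xi_t)$, with $\Xi_t=(e_{t-\omega},\dots,e_{t+\omega})$, such that $|\Psi(y,z,\Xi)|\le k(y)G(\Xi)$. We require that $k$ be supported in a fixed compact set, that $\int k\le C$ and $\sup k\le Cn$, and that $EG^i\prec1$ for every $i$. All these objects may depend on $n$. Write

$$\overline\Psi(z)=\int E\,\Psi(y,z,\Xi_0)\,dy .$$

**Lemma 1** Let $\Psi$ be a local statistic.

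(a) If $s\ge0$, $j=t-s-\omega-1\ge2$ and $g$ is bounded, then
$$|E(\Psi_t\mid\mathcal F_s)|\le C\|g\|_\infty j^{-1/2}+C\big([\overline\Psi-g]+n^\eta\omega\big)j^{-1}.$$

(b) If $[\overline\Psi]\prec\omega$, then
$$E\Big(\sum_t\Psi_t\Big)^2\le\sum_tE\Psi_t^2+O(\omega n^{1/2+\eta}),\qquad\sum_tE\Psi_t^2\prec\sqrt n\Big(1+\int k^2\Big).$$

(c) If moreover $\Psi_t$ is $\mathcal F_t$-measurable, then $\Psi_t'=E(\Psi_t\mid\mathcal F_{t-1})$ satisfies
$$E\Big(\sum_t\Psi_t'\Big)^2+\sum_tE\Psi_t'^2\prec\omega\sqrt n.$$

**Lemma 2** Let $\Psi_t$ be an $\mathcal F_t$-measurable local statistic with $\omega\prec1$, $\sup k\le C/h$, $EG^2\le C$ and $\overline\Psi=0$. With $g=h\,\overline{\Psi^2}$,

$$V_n\equiv\lambda_n^{-2}\sum_t\Psi_t^2=n^{-1/2}\sum_t\kappa(U_t)g(Z_t)+o_p(1).$$

Every subsequence has a further subsequence along which

$$\Big(\lambda_n^{-1}\sum_t\Psi_t,\ V_n,\ N/\sqrt n\Big)\xrightarrow{d}(\sqrt V\,\mathcal N,\ V,\ \Lambda),$$

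where $\mathcal N$ is standard normal and independent of $(V,\Lambda)$.

**Proof of Theorem 1:**

Let $m_0$ be the convolution of $m(\cdot,\cdot,0)$ with a smooth, compactly supported density. By **(3)**, $\nabla m_0$ is bounded and $|m-m_0|\le C(1+|\varepsilon|^C)$.

*The fine part.* The summand of $T_1$ is a local statistic of width $\ell$. Its integrated mean is

$$g_1(z)=\int k_1(y)\big\{\bar m(y,z)-E\,m((y,z)-v_1,\varepsilon_0)\big\}\,dy .$$

Given $\mathcal F_0$, the density of $v_1$ is a translate of a fixed Schwartz density. By **(3)**, the second term in braces therefore has bounded $y$-derivatives of every positive order, uniformly in $z$. The function $k_1$ has bounded $L^1$ norm, support of length $O(H)$, and vanishing moments of orders $0,\dots,r$. Hence, uniformly in $z$,

$$g_1(z)=\int k_1(y)\bar m(y,z)\,dy+O(H^{r+1}),\tag{5.3}$$

and $H^{r+1}\le n^{-1}$. The function $g_1$ is bounded, so

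$$\Psi_t^{(1)}=k_1(U_t)(Y_t-Y_{t-1})-\kappa(U_t)g_1(Z_t)$$

satisfies the conditions of Lemma 2.

*The weight.* Write (2.3) in the monomial basis of $\mathcal P$, with arguments divided by $\ell$. The vector $S_t^0/\ell$ converges in law to a nondegenerate normal vector and has bounded moments of all orders. Also $(S_t-S_t^0)/\ell\to0$ in every $L^i$. The expected coefficient matrix, divided by $n$, thus converges to a positive definite Gram matrix.

Hence the population version of (2.3) has a solution $W$ with bounded coefficients. The summands of (2.3) are $O(\ell^2)$-dependent, so the coefficients of $\widehat W-W$ are $O_p(n^{-1/2+\eta})$. Replacing $\widehat W$ by $W$ changes $T_2$ by $O_p(n^\eta\sqrt L)=o_p(\lambda_n)$.

Put $b(y)=k_2(y)-\kappa(y)W(S_0^0)$. This depends only on the innovations with indices in $\mathcal I=\{1,\dots,\ell+\ell^2\}$. Let $Q=B\sum_{i\in\mathcal I}e_i$. Both $S_0-Q$ and the pair $(X_L-Q,\varepsilon_L)$ are independent of these innovations. The map $f\mapsto Ef(\cdot+S_0-Q)$ is a bijection of $\mathcal P$, being triangular with unit diagonal. The population equations therefore give

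$$\int E\big\{b(y)f(Q+(y,0))\big\}\,dy=0,\qquad f\in\mathcal P.\tag{5.4}$$

Since $\int k_2=0$, it follows that $EW(S_0^0)=0$. It also follows that $\int E\{b(y)Z_L\}\,dy=0$.

*The coarse part.* Since $b$ is independent of $\varepsilon_0$, the integrated mean of the summand of $T_2$ is

$$\int k_2(y)\bar m(y,z)\,dy-\int E\{b(y)\,m(y+U_L,z+Z_L,\varepsilon_L)\}\,dy.\tag{5.5}$$

We claim that, as a function of $z$,

$$m(y+U_L,z+Z_L,\varepsilon_L)=m(y+U_L,z,\varepsilon_L)+Z_L^T\nabla_zm_0(0,z)+\varrho(z),\tag{5.6}$$

where $[\varrho]\le C|Z_L|(1+|X_L|+|\varepsilon_L|^C)$ for bounded $y$. Indeed, apply (5.2) to the bounded function $m(y+U_L,\cdot,\varepsilon_L)-m_0(0,\cdot)$. Then apply it to the integrand in

$$m_0(0,z+Z_L)-m_0(0,z)=\int_0^1Z_L^T\nabla_zm_0(0,z+sZ_L)\,ds .$$

Insert (5.6) into (5.5). The remainder $\varrho$ contributes a function whose norm $[\cdot]$ is $O(L)$. The linear term contributes zero. The first term contributes

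$$g_2(z)=-\int E\{b(y)\varphi_z(y+Q_1)\}\,dy,\qquad\varphi_z(s)=E\,m(s+U_L-Q_1,z,\varepsilon_L).$$

The vector $X_L-Q$ contains $B$ times a sum of at least $L/2$ innovations that are independent of its other terms and of $\varepsilon_L$. Applying (5.1) separately to $m_0$ and $m-m_0$ gives $|\varphi_z^{(r+1)}|\le CL^{-r/2}$. By (5.4), the Taylor polynomial of $\varphi_z$ of degree $r$ contributes nothing. Thus

$$\|g_2\|_\infty\prec L^{-r/2}\le Cn^{-1/3}.$$

Subtract $\kappa(U_t)\{\int k_2(y)\bar m(y,Z_t)\,dy+g_2(Z_t)\}$ from the summand of $T_2$, and divide by $\sqrt L$. The result is a local statistic of width $L$, with $\int k^2\le C/H$, to which Lemma 1(b) applies. The second moment of the sum before division is therefore

$$\prec L\sqrt n\,(H^{-1}+L)\le C\sqrt n\,h^{-5/6}.$$

Since $N=O_p(\sqrt n)$, we obtain

$$T_2=\sum_t\kappa(U_t)\int k_2(y)\bar m(y,Z_t)\,dy+o_p(\lambda_n).\tag{5.7}$$

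*Conclusion.* As $k_1+k_2=K_h(\cdot-x)-\kappa$, equations (5.3) and (5.7) give

$$N\{\widehat\theta(x)-(K_h*\theta_n)(x)\}=\sum_t\Psi_t^{(1)}+o_p(\lambda_n).$$

Part (i) follows from Lemma 2.

For part (ii), note that $\lambda_n^{-2}\sum_t\kappa^2(U_t)g_1^2(Z_t)=O_p(h)$, so $\lambda_n^{-2}N^2\widehat s^{\,2}=V_n+o_p(1)$. Since $h\int k_1^2\to\|K\|^2$, Assumption **(5)** bounds the function $g$ of Lemma 2 away from zero. Every limit $V$ therefore lies between two positive multiples of $\Lambda$, and (3.1) follows.

Part (iii) is Taylor's formula together with the symmetry of $K$. ∎

The next proof rests on the following properties of the window fit. It is the only place where recurrence of the nuisance variables is used.

**Lemma 3** Under the conditions of Theorem 2, $\delta\to0$ in probability, $E\operatorname{tr}\Pi=o(M)$, and $E|\Pi\boldsymbol\varepsilon|^2=o(M)$, where $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_M)^T$.

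**Proof of Theorem 2:**

The matrix $\Pi$ depends only on the increments in the window. It is symmetric, satisfies $0\le\Pi\le I$, and reproduces constants. The minimum of (4.2) equals $\mathbf y^T(I-\Pi)\mathbf y$, which is at least $|(I-\Pi)\mathbf y|^2$.

By Lemma 3, $\bar c\equiv Ec_{t,0}=1-E\operatorname{tr}\Pi/M\to1$. The $c_{t,0}$ are bounded and $O(\ell)$-dependent, so $\widehat c-\bar c=O_p(n^{-1/2+\eta})$. Since $\sum_jc_{t,j}=0$,

$$\Psi_t^0=k_1(U_t)(R_t/\bar c-\varepsilon_t)$$

is a local statistic of width $M+\ell$.

*Its mean.* Terms that do not depend on $y$ are annihilated by $k_1$. So $\overline{\Psi^0}$ is the constant $\int k_1f_1+\bar c^{-1}\int k_1\varphi$, where

$$\varphi(y)=\sum_{j\ne0}E\{c_{t,j}f_1(y+U_{t+j}-U_t)\}.$$

We show that $\varphi$ is smooth. Minimizing (4.2) first over $\mu_0$ and $\gamma$ gives

$$I-\Pi=\mathbf Q-\mathbf Q\mathbf P(\mathbf P^T\mathbf Q\mathbf P+M^{-4}I)^{-1}\mathbf P^T\mathbf Q .$$

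Here $0\le\mathbf Q\le I$ depends only on the increments of $Z$, and $\mathbf P$ is the design matrix of the functions $\psi$. Hence every derivative of $c_{t,j}$ of fixed order with respect to an increment of $U$ is $O(M^C)$.

Given the earlier innovations, the density of $(\xi_s)_{|s-t|\le M}$ is a product of $2M+1$ copies of $\pi$, evaluated at affine forms with bounded linear coefficients. Its derivatives of fixed order therefore have $L^1$ norms $O(M^C)$. The same holds on average with the weight $1+|U_{t+j}-U_t|$.

Absorb $y$ into $U_{t+1}-U_t$ when $j>0$, and into $U_t-U_{t-1}$ when $j<0$, by a change of variable. Differentiating then gives $|\varphi^{(r+1)}|\le CM^C$ near $x$. Consequently

$$\overline{\Psi^0}=\int k_1f_1+O(n^{-1+\eta}).\tag{5.8}$$

*Its second moment.* Let $\mathbf f_1$ and $\mathbf f_2$ be the vectors of values of $f_1$ and of $\sum_{j\ge2}f_j$ in a window.

For $\mathbf f_1$, use in (4.2) the coefficients $\alpha_l=f_1(U_1+lM^{-1/3})-f_1(U_1)$ at the $O(M)$ indices that enter the fit. For $\mathbf f_2$, use the value of $f_j$ at a corner of each cube, minus the corresponding value for the first cube. Wherever the window starts, this gives

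$$\begin{aligned}|(I-\Pi)\mathbf f_1|^2&\le CM^{-1/3}+CM^{-3}\big(1+\max_i|U_i-U_1|\big)^2,\\ |(I-\Pi)\mathbf f_2|^2&\le C\delta\sum_i(1+|v_i|^2).\end{aligned}\tag{5.9}$$

The expectations of the right-hand sides are $o(1)$ and $o(M)$, respectively.

Let $\Gamma_t$ be $hk_1^2(U_t)$ times the average, over the windows containing $t$, of

$$((I-\Pi)\mathbf f_1)_i^2+((I-\Pi)\mathbf f_2)_i^2+(\Pi\boldsymbol\varepsilon)_i^2,$$

where $i$ is the position of $t$ in the window. This is a local statistic, and Jensen's inequality gives $hk_1^2(U_t)(R_t-\varepsilon_t)^2\le3\Gamma_t$.

By stationarity, $\overline\Gamma(z)$ is computed from a single window, placed with its $i$th point at $(y,z)$, by averaging over $i$. In the term containing $\mathbf f_2$, replace $z$ by $z+Z_i-Z_1$. By (5.2), this changes $\overline\Gamma$ into a function $g$ with $[\overline\Gamma-g]\prec1$. In that term the window now starts at $z$ for every $i$, so the average over $i$ is $M^{-1}|(I-\Pi)\mathbf f_2|^2$.

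By (5.9) and Lemma 3, $\|g\|_\infty\to0$. Lemma 1(a) with $s=0$ then yields $\sum_tE\Gamma_t=o(\sqrt n)$. It also yields $\sum_tE\,hk_1^2(U_t)\varepsilon_t^2=O(\sqrt n)$. Since $\bar c\to1$, we conclude that $\sum_tE(\Psi_t^0)^2=o(\lambda_n^2)$.

*Conclusion.* Apply Lemma 1(b) to $\Psi_t^0-\kappa(U_t)\overline{\Psi^0}$ and to $(K_h*J_H)(U_t-x)\varepsilon_t$. Both sums are $o_p(\lambda_n)$. Lemma 2 applies to $K_h(U_t-x)\varepsilon_t$, with $g=\sigma^2\|K\|^2+o(1)$. Together with (5.7) and (5.8), these facts give

$$N\{\widetilde f_1(x)-(K_h*f_1)(x)\}=\sum_tK_h(U_t-x)\varepsilon_t+o_p(\lambda_n),$$

and hence (4.4).

By Lemma 1(b) again, $\sum_tK_h(U_t-x)=N+o_p(\sqrt n)$, and

$$\sum_tK_h(U_t-x)\{f_1(U_t)-(K_h*f_1)(x)\}=O_p(hn^\eta\lambda_n).$$

So $f_1^*(x)$ has the same expansion as $\widetilde f_1(x)$. ∎

**Proof of Theorem 3:**

Let $\Delta(y)=h^2K((y-x)/h)$. We test $\mu+f_1=0$ against $\mu+f_1=\Delta$. Under the alternative, $\mu=\int\Delta\kappa=O(h^3)$, and the sequence is admissible. Since $h^5=n^{-1/2}$, Lemmas 1 and 2 give

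$$I_n^0\equiv\sum_{t=0}^n\Delta^2(U_t)\xrightarrow{d}\|K\|^2\Lambda .$$

With known $f_2,\dots,f_\nu$, the smallest sum of the two error probabilities is $2E\Phi(-\sqrt{I_n^0}/2)$, where $\Phi$ is the standard normal distribution function. This stays away from zero. The two values of $f_1(x)$ differ by $n^{-1/5}K(0)(1+o(1))$, which proves (i).

For (ii), select three coordinates of a subvector with $q_j\ge3$, and set the other nuisance components to zero. Partition $\Re^3$ into unit cubes with a uniformly distributed offset. In each cube place a copy of a fixed smooth bump that vanishes near the boundary and equals one on the concentric cube of side $1/2$. Multiply the copies by independent symmetric signs, and let $f_j$ be their sum.

Call $t$ *solitary* if the selected three-dimensional walk is then in one of the inner cubes and is at distance more than 2 from its positions at all other dates. By transience, the probability $p_0$ that this walk never comes back within distance 2 of its starting point is positive. The forward and backward increments are independent, and $Z$ is independent of $U$. Thus

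$$P(t\text{ is solitary}\mid U)\ge p_0^2/8 .$$

Reveal the offset and all signs except those of the cubes occupied at solitary dates. This can only make testing easier. Given this information and the regressors, the responses are independent. Their noise law is $N(0,1)$ at ordinary dates and $\frac12N(-1,1)+\frac12N(1,1)$ at solitary dates. The latter law has Fisher information $\iota<1$ for location. The conditional information for the test is

$$I_n=\sum_{t=0}^n\Delta^2(U_t)\{1-(1-\iota)I(t\text{ is solitary})\}.$$

Hence $E(I_n\mid U)\le(1-c_0)I_n^0$, with $c_0=(1-\iota)p_0^2/8$.

For independent location families with finite information, shifts that tend uniformly to zero and have a bounded sum of squares give a log-likelihood ratio that is asymptotically $N(-I_n/2,I_n)$ (Hájek and Šidák (1967, Chapter VI)). The conditional sum of errors is therefore at least $2\Phi(-\sqrt{I_n}/2)-o_p(1)$. The function $I\mapsto\Phi(-\sqrt I/2)$ is convex and decreasing. By Jensen's inequality, the sum of errors of any test, averaged over $f_j$, has lower limit at least

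$$2E\,\Phi\big(-\tfrac12\|K\|\sqrt{(1-c_0)\Lambda}\big).\tag{5.10}$$

Now let $\widehat f$ be an estimator as in (ii). Reject when $\sqrt{Nh}\,\widehat f>\frac12\|K\|^2(N/\sqrt n)^{1/2}$. Under the alternative, $(K_h*f_1)(x)=h^2\|K\|^2+O(h^3)$. For every realization of $f_j$, the sum of errors therefore tends to

$$2E\,\Phi\big(-\|K\|^2\sqrt\Lambda/(2s)\big),$$

interpreted as zero if $s=0$. Dominated convergence and (5.10) give $s^2\ge\|K\|^2/(1-c_0)$. Since $\sigma=1$, this is the assertion. ∎

## APPENDIX

The second-moment calculations below are of the kind used for local time limits; see, e.g., Jeganathan (2004).

**Proof of Lemma 1** Write

$$X_t=X'+B\sum_{s<i<t-\omega}e_i+X'',$$

where $X'$ is $\mathcal F_s$-measurable and $X''$ is a function of $\Xi_t$ with $E|X''|^2\le C\omega$. The middle sum is independent of $\mathcal F_s$ and $\Xi_t$. Thus

$$E(\Psi_t\mid\mathcal F_s)=E_\Xi\iint\Psi(y,z,\Xi)\,p_j\big((y,z)-X'-X''\big)\,dy\,dz .$$

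By (5.1), replacing the density by $p_j((0,z)-X')$ costs at most

$$Cj^{-1}E\int k(y)\,G\,(|y|+|X''|)\,dy\prec\omega/j .$$

What remains is $\int\overline\Psi(z)p_j((0,z)-X')\,dz$. Split $\overline\Psi$ into $g$ and $\overline\Psi-g$, and use (5.1) again. This proves (a).

For (b), the factor $G$ can be bounded by $n^\eta$ in every moment, with an error smaller than any power of $n$. The density of $U_t$ given $\mathcal F_{t-1}$ is bounded. Its unconditional density is at most $C(t-\ell)^{-1/2}$ for $t>\ell$. Hence $\sum_tEk(U_t)\le C\sqrt n$, and the bound on $\sum_tE\Psi_t^2$ follows in the same way.

If $0<t-s\le5\omega$, use $E\,k(U_s)k(U_t)\le CEk(U_s)$. These pairs contribute $\prec\omega\sqrt n$. If $t-s>5\omega$, part (a) with $g=0$ gives

$$|E(\Psi_t\mid\mathcal F_{s+\omega})|\prec\omega/(t-s).$$

These pairs also contribute $\prec\omega\sqrt n$.

For (c), distant pairs are handled in the same way, by the tower property. Apart from a negligible error, $|\Psi_t'|\le n^\eta E\{k(U_t)\mid\mathcal F_{t-1}\}\le Cn^\eta$. So the bound for near pairs now also holds for $s=t$. ∎

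**Proof of Lemma 2** The function $g$ is bounded. Lemma 1(b), applied to $h\Psi_t^2-\kappa(U_t)g(Z_t)$, shows that the sum of these terms has second moment $\prec\sqrt n/h$. Since $a<1/2$, this proves the expansion of $V_n$.

Let $\mathbb B$ be the Brownian limit of $n^{-1/2}\sum_{t\le n\cdot}e_t$. The rescaled path of $X_t$ converges jointly with it to a linear image of $\mathbb B$. We next show that any joint limit $V$ of $V_n$ is a function of $\mathbb B$.

Put $f(y,z)=\kappa(y)g(z)$. Let $f^R$ be its convolution with a smooth, compactly supported density on $\Re^d$ at scale $R=\tau\sqrt n$. For $t-s=j+\ell$ and $j\ge2$, the conditional density of $X_t$ given $\mathcal F_s$ is a mixture of translates of $p_j$. By (5.1),

$$|E\{(f-f^R)(X_t)\mid\mathcal F_s\}|\le C\min(j^{-1/2},R/j)\le CR^{1/2}j^{-3/4}.$$

Also $f-f^R$ is bounded, and $\sum_sE|(f-f^R)(X_s)|\le C\sqrt n$. Therefore

$$E\Big\{n^{-1/2}\sum_t(f-f^R)(X_t)\Big\}^2\le C\sqrt\tau+o(1).\tag{A.1}$$

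For fixed $\tau$, the functions $\sqrt nf^R(\sqrt n\,\cdot)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly for every $\tau=1,\frac12,\frac13,\dots$. Then $n^{-1/2}\sum_tf^R(X_t)$ converges, jointly with the path, to a functional of $\mathbb B$. By (A.1), $V$ is an $L^2$ limit of such functionals. Taking $g=1$ shows in the same way that $N/\sqrt n\to\Lambda$ jointly.

To identify the limit of the sum, we use the product device of McLeish (1974). Let $d_t=\lambda_n^{-1}(\Psi_t-\Psi_t')$, with $d_t=0$ outside the range of summation. By Lemma 1(c),

$$\sum d_t=\lambda_n^{-1}\sum\Psi_t+o_p(1),\qquad\sum d_t^2=V_n+o_p(1).$$

The envelope gives $\max|d_t|\to0$ in every $L^i$, and $E\sum|d_t|\prec n^{1/4}$.

Stop the $d_t$ after their sum of squares first exceeds a constant $c$. For a vector step function $\varphi$, let $\beta_t=n^{-1/2}\varphi(t/n)^Te_t$. Then $\sum|d_t\beta_t|\to0$ in probability. For real $\zeta$, the product

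$$\prod_{t=1}^n\{1+i(\zeta d_t+\beta_t)\}$$

has mean one. Its squared modulus is at most $e^{2\zeta^2c}(1+2\zeta^2\max d_t^2)\prod(1+2\beta_t^2)$, which has bounded expectation. The product is thus uniformly integrable. It equals

$$\exp\Big\{i\sum(\zeta d_t+\beta_t)+\tfrac12\sum(\zeta d_t+\beta_t)^2+o_p(1)\Big\}.$$

Any joint limit $T_c$ of the stopped sums therefore satisfies

$$E\exp\Big\{i\zeta T_c+\tfrac12\zeta^2(V\wedge c)+i\int\varphi^Td\mathbb B\Big\}=E\exp\Big\{i\int\varphi^Td\mathbb B\Big\}.$$

As $\varphi$ is arbitrary and $V$ is a function of $\mathbb B$, the law of $T_c$ given $\mathbb B$ is $N(0,V\wedge c)$. Letting $c\to\infty$ completes the proof. ∎

**Proof of Lemma 3** By the total variation bound of Section 5 and uniform integrability, we may work with the original linear process and let $M\to\infty$.

*The number of cubes.* Schmidt (1998) and Conze (1999) proved the following. If a planar walk has stationary ergodic increments, and its position after $n$ steps divided by $\sqrt n$ has a centered normal limit, then almost surely it returns infinitely often to every neighborhood of its starting point. This applies to each pair of coordinates of $X_t$, and hence to each $Z^{(j)}$.

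Fix a dyadic $\delta_0$ and an integer $k_0$. Call date $i$ good for $j$ if at least $k_0$ of the next $k$ positions of $Z^{(j)}$ lie within $\delta_0$ of $Z_i^{(j)}$. The probability of being good tends to one as $k\to\infty$.

A cube occupied at a good date $i\le M-k$ has at least $k_0$ points of the window in itself and its neighbors, which are at most nine cubes in all. There are thus at most $9M/k_0$ such cubes. The other visited cubes number at most $k$ plus the number of bad dates. Letting $M$, $k$ and $k_0$ increase in that order gives $ED(\delta_0)=o(M)$.

So, with probability tending to one, $\delta\le\delta_0$ and $D\equiv D(\delta)\le\delta M$. Moreover,

$$\operatorname{tr}\Pi\le\operatorname{rank}\Pi\le D+CM^{1/3}\big(1+\max_i|U_i-U_1|\big)=o_p(M).$$

Since $\operatorname{tr}\Pi\le M$, the first two claims follow.

*The fit to the noise.* Let $\phi=\Pi\boldsymbol\varepsilon$. Since $|\phi|^2\le\boldsymbol\varepsilon^T\phi\le|\boldsymbol\varepsilon|^2$, it is enough to show that $\boldsymbol\varepsilon^T\phi=o_p(M)$. The rank bound does not give this, because $\Pi$ and $\boldsymbol\varepsilon$ are dependent. We use a sequential covering argument, in the spirit of Rakhlin, Sridharan and Tewari (2015).

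Fix $\tau>0$. We may assume that

$$\sum\varepsilon_i^4\le CM,\qquad\max_i|U_i-U_1|\le M^{0.55},\qquad\delta\le\delta_0,\qquad D\le\delta M,$$

where $\delta_0$ will be chosen last. Make three approximations, each of which changes $\boldsymbol\varepsilon^T\phi$ by at most $\tau M$ with probability tending to one.

1. Truncate $\phi_i$ to $[-T,T]$, with $T$ large. The cost is at most $T^{-1/2}\sum|\varepsilon_i||\phi_i|^{3/2}\le CMT^{-1/2}$, by Hölder's inequality.
2. Replace $\varepsilon_i$ by a fixed bounded, centered function $\varepsilon_i'$ of $e_{i-l+1},\dots,e_i$, chosen so that $TE|\varepsilon_i-\varepsilon_i'|<\tau$.
3. Before truncation, round all coefficients in (4.2) to multiples of a sufficiently small $\tau'>0$.

We now encode the rounded fit. Record $\delta$, $\mu_0$, and the at most $M^{0.9}$ coefficients $\alpha_l$ that can enter. The penalty at the minimum is at most $|\boldsymbol\varepsilon|^2\le CM$, so the $\alpha_l$ are $O(M^{5/2})$. The same bound holds for $\mu_0$, by evaluating the fit at $i=1$. This part of the code takes $e^{o(M)}$ values.

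For each cube, in order of first visit, record its rounded value minus that of the cube occupied by the same subvector one date earlier. In units of $\tau'$, these are at most $\delta M$ integers with sum of squares at most $CM/(\delta\tau'^2)$. Counting lattice points in a ball, the total number of codes is at most

$$\exp\big\{CM\delta_0\log(C/(\delta_0\tau'))+o(M)\big\}.\tag{A.2}$$

Fix a code. Together with the path up to date $s$, it defines an $\mathcal F_s$-measurable function $F_s:\Re^d\to[-T,T]$. This is the truncated additive fit, with value zero assigned to cubes that have not yet received a value from the code.

For the code of the actual fit, and any $k$, the approximated fitted value at $i$ equals $F_{i-k}(X_i)$ except at $k(D+1)$ dates at most. Indeed, an exception requires either $i\le k$ or a currently occupied cube that was first visited within the last $k$ dates.

Given $\mathcal F_{i-k}$, consider the contribution of $e_{i-k+1},\dots,e_{i-l}$ to $X_i$. For large $k$, its density has a gradient of $L^1$ norm $O(k^{-1/2})$, by the argument preceding (5.1). Deleting from $X_i$ the contribution of the last $l$ innovations therefore changes $E\{\varepsilon_i'F_{i-k}(X_i)\mid\mathcal F_{i-k}\}$ by $O(k^{-1/2})$. After this deletion the expectation is zero, because $\varepsilon_i'$ is centered. Choose $k$ so that these conditional means are at most $\tau$ in absolute value, for all codes.

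Split the dates into residue classes modulo $k$ and apply Azuma's inequality to each. This gives

$$P\Big(\sum_{k<i\le M}\varepsilon_i'F_{i-k}(X_i)>2\tau M\Big)\le ke^{-cM},$$

where $c>0$ depends neither on the code nor on $\delta_0$.

Finally, choose $\delta_0$ so small that (A.2) is eventually at most $e^{cM/2}$ and that the exceptional dates contribute at most $\tau M$. A union bound gives $\boldsymbol\varepsilon^T\phi\le6\tau M$ with probability tending to one. Since $\tau$ was arbitrary, the lemma follows. ∎
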